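# Minimax Occupation Density Estimation for Exogenous Hölder Volatility with Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the occupation density of a latent volatility path can be estimated at a point from $n$ noisy prices, when the path is Hölder of order $\alpha\in(0,1]$ and the density is Hölder of order $\beta>0$. We treat the price volatility, the noise volatility, and their ratio. The efficient price is continuous, the volatilities are exogenous (there is no leverage effect), and the noise is finitely dependent. We construct an estimator tuned to $(\alpha,\beta)$, and prove lower bounds that already hold under regular sampling and Gaussian noise. On sufficiently large Hölder balls, the bounds match in the exponent for all $(\alpha,\beta)$, and up to constants when $\beta>(1-\alpha)/(1+2\alpha)$. The exponent changes form infinitely often. For the price volatility with $\alpha=1/2$ it does so at $\beta=1,3/7,6/17,\ldots$, and the optimal rate at $\beta=1/2$ is $n^{-1/17}$. For the price volatility and the ratio, no estimator attains the optimal rates for all $(\alpha,\beta)$ simultaneously.

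**Keywords:** high-frequency data; occupation density; microstructure noise; rough volatility; minimax rate.

**JEL:** C14, C22, C58.

## 1 Introduction

The occupation density describes how volatility was distributed over a given period. It requires no stationarity, so it can be compared across calm and turbulent markets. It is also hard to estimate, being a singular functional of a path that is itself observed only indirectly. We ask how accurately it can be recovered.

Li, Todorov, and Tauchen (2013) estimate the volatility occupation density by smoothing spot estimates with a kernel. Zhang, Li, and Bollerslev (2022) develop this approach for noisy prices. They also consider the volatility of the noise, which measures illiquidity, and the ratio of the two volatilities, which measures informational asymmetry. In both papers, a spot estimation error $a_n$ and a $\beta$-Hölder density lead to the bound $a_n^{\beta/(2+\beta)}$. The latter paper states the optimal rate as an open question, and also leaves open the theory of data-driven bandwidth choice. Related consistency results for occupation measures are given by Christensen, Thyrsgaard, and Veliyev (2019) and Chen, Li, Xie, and Yan (2026).

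We determine the optimal rate in terms of the two quantities that drive these bounds: the regularity $\alpha$ of the path and the regularity $\beta$ of its occupation density. Define

$$
\rho_{p,m}\equiv\frac{m\alpha}{(1+\beta/p)(2\alpha+m-1/p)+\alpha/p}. \tag{1.1}
$$

For continuous prices with exogenous volatility, the minimax pointwise risk for the occupation density of the price volatility is $n^{-r+o(1)}$, where

$$
r=\frac{\beta}{2}\min\Big\{\inf_{p\ge1}\rho_{p,1},\ \inf_{p\ge2}\rho_{p,3}\Big\}
$$

and $p$ runs over the integers. When $\beta>(1-\alpha)/(1+2\alpha)$, the risk is exactly of order $n^{-r}$. We obtain corresponding formulas for the noise volatility and the ratio. All $\alpha\in(0,1]$ are covered, including the rough paths of Gatheral, Jaisson, and Rosenbaum (2018).

Three features of the answer stand out. First, it has infinitely many regimes. Oscillations too fast to be tracked still affect the occupation density through their local moments. The integer $p$ is the order of the moment that limits accuracy, and every order does so for some $(\alpha,\beta)$. Second, the terms $\rho_{p,3}$ concern movements of volatility *inside* one pre-averaging window. For rough paths with smooth densities these movements determine the rate, and the estimator must extract information about them. Third, for the price volatility and the ratio, full adaptation to $(\alpha,\beta)$ is impossible, and the loss is polynomial.

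Our model and that of Zhang, Li, and Bollerslev (2022) are not nested. They allow leverage, jumps, mixing noise and endogenous sampling, which we exclude. We dispense with the semimartingale structure of the volatilities. For Brownian-type paths common to both, the exponent obtained by optimizing their Theorems 1 and 2 is $11/800$, whereas ours is arbitrarily close to $1/17$.

Several of our tools have precedents. Expanding a functional around a pilot estimate is classical; see Birgé and Massart (1995), and Jacod and Rosenbaum (2013) for bias correction of smooth volatility functionals. Selecting products of multiresolution terms goes back to Kerkyacharian and Picard (1996); see also Robins et al. (2017). Lower bounds by moment matching appear in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Revealing the efficient price on a coarse grid is a device of Gloter and Jacod (2001). Two further constructions are needed here. One is a nearly unbiased estimator of products of local variances on overlapping windows, which may be shorter than the pre-averaging window. The other is a family of rapidly oscillating random paths with an exactly prescribed smooth occupation density.

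Section 2 describes the model. Section 3 constructs the estimator. Section 4 establishes optimality and discusses the rates. Section 5 offers closing remarks, and the proofs are collected in Section 6.

## 2 Theoretical setup and assumptions

### 2.1 Efficient and observed prices

On the time interval $[0,1]$, the efficient log-price and the observations are

$$
X_t=X_0+\int_0^t\sigma_s\,dW_s,\qquad Y_i=X_{t_i}+\gamma_{t_i}\chi_i,\quad 0\le i\le n,
$$

where $W$ is a Brownian motion and $X_0$ is a constant. We regard $\theta=(\theta^{1},\theta^{2})\equiv(\sigma^2,\gamma^2)$ as an unknown function. Stochastic volatilities independent of $(W,\chi)$ are covered by conditioning.

### 2.2 Occupation densities

Let $Z=G(\theta)$ be one of $\sigma$, $\gamma$ and $\varphi\equiv\gamma/\sigma$. Its occupation time is $F_Z(y)\equiv\int_0^1 1_{\{Z_t\le y\}}dt$, and its occupation density is $f_Z\equiv F_Z'$. We fix a compact interval $J\subset(0,\infty)$ and estimate $f_Z(x)$ at an interior point $x$ of $J$.

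### 2.3 Regularity conditions

**Assumption 1.** *The times $0=t_0<\dots<t_n=1$ are nonrandom, and $\max_i(t_i-t_{i-1})=O(1/n)$.*

**Assumption 2.** *The sequence $(\chi_i)$ is independent of $W$ and is $\ell$-dependent for a known $\ell\ge0$. Its terms have mean zero and variance one, and $\sup_i\mathbb E|\chi_i|^k<\infty$ for every $k$.*

The *Gaussian benchmark* is the case of $t_i=i/n$ and independent standard normal $\chi_i$.

For $\alpha\in(0,1]$, $\beta>0$ and $L>1$, let $\Theta_Z(\alpha,\beta,L)$ be the set of functions $\theta:[0,1]\to[1/L,L]^2$ such that

(i) $\|\theta_t-\theta_s\|\le L|t-s|^\alpha$ for all $s,t$;

(ii) $f_Z$ exists on $J$ and $\|f_Z\|_{C^\beta(J)}\le L$.

The $C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of order $\beta-\lceil\beta\rceil+1$ of the last one. Nothing else is assumed about the dynamics of $\theta$.

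Recalling (1.1), we set

$$
\begin{aligned}
\mathcal E_\sigma&\equiv\{\rho_{p,1}/2:p\ge1\}\cup\{\rho_{p,3}/2:p\ge2\},\\
\mathcal E_\gamma&\equiv\{\rho_{p,1}:p\ge1\}\cup\{\alpha/(1+\beta)\},\\
\mathcal E_\varphi&\equiv\mathcal E_\sigma\cup\{\alpha/(1+\beta)\},
\end{aligned}
$$

and $\kappa_Z\equiv\inf\mathcal E_Z$. Letting $p\to\infty$ shows that $\kappa_Z\le\bar\kappa_Z$, where

$$
\bar\kappa_\sigma=\bar\kappa_\varphi\equiv\frac{\alpha}{4\alpha+2},\qquad\bar\kappa_\gamma\equiv\frac{\alpha}{2\alpha+1}.
$$

These are the usual exponents for spot estimation; see Munk and Schmidt-Hieber (2010) for the price volatility.

## 3 Occupation density estimation

We first estimate products of local averages of $\theta$, and then combine such products across time scales. Only the coordinates of $\theta$ that enter $Z$ are used. Throughout, $n$ is large and $P\ge1$ is a fixed integer. The effective sample size $N$ is the power of two in $(\sqrt n/2,\sqrt n]$ if $Z\in\{\sigma,\varphi\}$, and in $(n/2,n]$ if $Z=\gamma$.

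### 3.1 Products of local variances via pre-averaging

Keep every $(\ell+1)$th observation, so that the retained noise terms are independent. Divide the retained observations into consecutive *frames* of $5P$ observations, dropping any remainder. Write $Y_{l,r}$ for the $l$th observation in frame $r$, and $t_{l,r}$ for its time.

For $l\le2P$ and a weight function $e$, define the pre-averaged return (cf. Jacod et al. (2009))

$$
\widetilde Y_l(e)\equiv\sum_r e(t_{l,r-1})(Y_{l,r}-Y_{l,r-1}).
$$

The other $3P$ positions form $P$ triples. For $i\le P$ and $l=2P+3i-1$, define

$$
\Gamma_i(w)\equiv\sum_r(Y_{l,r}-Y_{l-1,r})(Y_{l,r}-Y_{l+1,r})\int_{t_{1,r}}^{t_{1,r+1}}w(t)\,dt .
$$

This statistic estimates $\int w\gamma^2$.

Let $D=2PD_0$, $h=1/(N+2D)$ and $\tau_j=(j+D)h$. Here $D_0$ is a fixed integer such that $(D_0-2)h$ exceeds three times the duration of the longest frame. A *cell* is an interval $[\tau_j,\tau_{j+D}]\subset[0,1]$, and its *core* is $[\tau_{j+D_0-1},\tau_{j+D-D_0+1}]$.

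Fix a cell and triangular probability densities $w_i$ supported in its core. Let $e_\emptyset$ be the trapezoid that equals one on the core and vanishes at distance $h$ from it. For a nonempty index set $B$, let

$$
e_B\equiv\tfrac12\big(\tfrac12-1\big)\cdots\big(\tfrac12-|B|+1\big)\prod_{i\in B}w_i .
$$

For an index set $S$ with $|S|=k\le P$, we estimate $\prod_{i\in S}\int w_i\sigma^2$ by

$$
U_S\equiv\frac1{k!\,(2k-1)!!}\sum_{(B_1,\ldots,B_{2k})}\ \prod_{l=1}^{2k}\widetilde Y_l(e_{B_l}),\qquad U_\emptyset\equiv1. \tag{3.1}
$$

The sum is over ordered partitions of $S$ into $2k$ possibly empty sets. The formula comes from differentiating a Gaussian moment identity with respect to the squared weight function. It does not approximate $\sigma$ by a constant within the cell.

Finally, give each index $i$ in a set $A\subset\{1,\ldots,P\}$ a label $\iota_i\in\{1,2\}$, and let $A_j=\{i\in A:\iota_i=j\}$. For a centering value $b=(b^1,b^2)$, our estimator of $\prod_{i\in A}\int w_i(\theta^{\iota_i}-b^{\iota_i})$ is

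$$
V_A\equiv\Big(\sum_{S\subset A_1}(-b^1)^{|A_1\setminus S|}U_S\Big)\prod_{i\in A_2}\big(\Gamma_i(w_i)-b^2\big). \tag{3.2}
$$

### 3.2 Occupation density estimators

Let $H$ be a smooth kernel supported in $(-1,1)$, with $\int H=1$ and $\int z^lH(z)dz=0$ for integers $1\le l<\beta$. For a bandwidth $1/u$, put

$$
g(\theta)\equiv uH\big(u(G(\theta)-x)\big).
$$

We estimate $\int_0^1g(\theta_t)dt$ in four steps.

*Pilot estimates.* Let $K_0$ be the smallest power of two with $K_0^{2\alpha+1}\ge N$. Divide $\{0,\ldots,N-1\}$ into $K_0$ consecutive blocks $I$ of equal length. Let $\Lambda_j$ be the triangular density with center $\tau_j$ and half-width $h$. For each $I$, choose a block $I'$ two positions away. For each label, average over $j\in I'$ the one-factor statistic (3.2), computed with weight $\Lambda_j$ and $b=0$ in the cell centered at $\tau_j$. Project the averages on $[1/L,L]$, and call the result $b_I$.

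*Resolution levels.* Fix $I$. Under an auxiliary probability $\mathbb P^*$, let $M$ be uniform on $I$ and let $\upsilon,\upsilon'$ be uniform on $[0,1]$, all independent. Set $T=\tau_M+h(\upsilon-\upsilon')$. For a power of two $K\ge K_0$, let $\mathcal T_K$ be the $\sigma$-field generated by

$$
\lfloor MK/N\rfloor\ \text{ if }K\le N,\qquad\big(M,\lfloor\upsilon K/N\rfloor,\lfloor\upsilon'K/N\rfloor\big)\ \text{ if }K>N .
$$

The local averages $\theta_{[K]}\equiv\mathbb E^*[\theta_T\mid\mathcal T_K]$ form a martingale in $K$. For $p\le P$, labels $\iota=(\iota_1,\ldots,\iota_p)$ and levels $\mathbf K=(K_1,\ldots,K_p)$, we wish to estimate

$$
\mu_I(\iota,\mathbf K)\equiv\mathbb E^*\prod_{i=1}^p\big(\theta^{\iota_i}_{[K_i]}-b_I^{\iota_i}\big).
$$

*Product estimates.* If $K_i\le N$, draw $M_i$ uniformly among the indices with $\lfloor M_iK_i/N\rfloor=\lfloor MK_i/N\rfloor$, and put $w_i=\Lambda_{M_i}$. These draws are independent given $(M,\upsilon,\upsilon')$. If $K_i>N$, put $M_i=M$ and let $w_i$ be the conditional density of $T$ given $\mathcal T_{K_i}$. This density is triangular with half-width $hN/K_i$.

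Take the smallest offset $o\in\{0,\ldots,D-1\}$ such that every $M_i$ is at distance at least $D_0$ from $o+D\mathbb Z$. One exists because each $M_i$ excludes only $2D_0-1$ offsets. Each $w_i$ is then supported in the core of a cell $[\tau_{o+jD},\tau_{o+(j+1)D}]$. Let $\mathcal P$ be the partition of $\{1,\ldots,p\}$ by cell. With $b=b_I$ in (3.2), define

$$
S_I(\iota,\mathbf K)\equiv\mathbb E^*\prod_{A\in\mathcal P}V_A .
$$

This is a finite average, so the statistic is not randomized. Write

$$
\nabla S_I(\iota,\mathbf K)\equiv\sum_{j\in\{0,1\}^p}(-1)^{j_1+\dots+j_p}S_I\big(\iota,(2^{-j_1}K_1,\ldots,2^{-j_p}K_p)\big),
$$

where terms with a level below $K_0$ are zero. Define $\nabla\mu_I$ in the same way.

*Selection.* Call $\mathbf K$ *admissible* if its largest entry equals $K_0$ or occurs at least twice. Let

$$
s(K)\equiv\Big(\frac KN\Big)^{1/2}\vee\Big(\frac KN\Big)^{3/2},\qquad
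\mathsf B(\mathbf K)\equiv\prod_{i=1}^p uK_i^{-\alpha},\qquad
\mathsf V(\mathbf K)\equiv\Big(\frac u{\max_iK_i}\Big)^{1/2}\prod_{i=1}^p u\,s(K_i).
$$

Up to constants, $\mathsf B$ bounds the cost of omitting a term and $\mathsf V$ the sampling error from estimating it. Let $\mathcal R_p$ be the set of admissible $p$-tuples with $\mathsf V\le\mathsf B$ and $\max_iK_i\le n$. The estimator is

$$
\hat f_Z(x)\equiv\frac1{K_0}\sum_I\Big\{g(b_I)+\sum_{p=1}^P\frac1{p!}\sum_\iota\partial_\iota g(b_I)\sum_{\mathbf K\in\mathcal R_p}\nabla S_I(\iota,\mathbf K)\Big\}, \tag{3.3}
$$

where $\partial_\iota=\partial_{\iota_1}\cdots\partial_{\iota_p}$. The first term alone is a plug-in kernel estimator of the kind used in earlier work.

**Theorem 1.** *Suppose that (i) Assumptions 1 and 2 hold; (ii) $u=n^\kappa$, where $0<\kappa\le\kappa_Z$ and $\kappa<\bar\kappa_Z$; (iii) $P\ge\beta\kappa/(\bar\kappa_Z-\kappa)$. Then*

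$$
\sup_{\theta\in\Theta_Z(\alpha,\beta,L)}\mathbb E\big|\hat f_Z(x)-f_Z(x)\big|=O(n^{-\beta\kappa}).
$$

## 4 Rate optimality

### 4.1 Lower bounds

Below, infima over $\tilde f$ run over all estimators based on $Y_0,\ldots,Y_n$.

**Theorem 2.** *Consider the Gaussian benchmark. There is a constant $L_0$, depending only on $Z$, $\beta$ and $J$, with the following property. For every $L\ge L_0$ and every $\kappa\in\mathcal E_Z$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\theta\in\Theta_Z(\alpha,\beta,L)}\mathbb P\big(|\tilde f-f_Z(x)|\ge cn^{-\beta\kappa}\big)\ge\tfrac14 .
$$

**Corollary 1.** *In the Gaussian benchmark with $L\ge L_0$,*

$$
\inf_{\tilde f}\sup_{\theta\in\Theta_Z(\alpha,\beta,L)}\mathbb E|\tilde f-f_Z(x)|=n^{-\beta\kappa_Z+o(1)} .
$$

*If $\kappa_Z<\bar\kappa_Z$, and in particular if $\beta>(1-\alpha)/(1+2\alpha)$, this risk is of exact order $n^{-\beta\kappa_Z}$.*

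### 4.2 The form of the rates

Two identities explain (1.1). With $K_{(p)}\equiv u^{(p+\beta)/(\alpha p)}$, direct calculation gives

$$
\big(uK_{(p)}^{-\alpha}\big)^p=u^{-\beta},\qquad
\frac{u}{K_{(p)}}\,K_{(p)}^{2\alpha p}\Big(\frac{K_{(p)}}N\Big)^{mp}=\Big(\frac{u^{1/\rho_{p,m}}}{N}\Big)^{mp}. \tag{4.1}
$$

Consider oscillations of frequency $K_{(p)}$ and amplitude $K_{(p)}^{-\alpha}$. Altering their $p$th moment while the path is within $1/u$ of the target level changes the density by about $u^{-\beta}$. The second identity describes when this change can be detected. The case $m=3$ applies to oscillations faster than the pre-averaging window, which the noise attenuates further. The term $\alpha/(1+\beta)$ has a different source: $\gamma$ affects the data only at the sampling times.

For $\alpha\ge1/4$ we have $\rho_{p,3}\ge\rho_{p,1}$ for all $p\ge2$, and $\kappa_\varphi=\kappa_\sigma$. For $\alpha=1/2$, put $\beta_0=\infty$ and $\beta_p=p(p+1)/(4p^2-2)$, which decreases to $1/4$. Comparing consecutive values of $p$ gives

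$$
\beta\kappa_\sigma=\frac{\beta p^2}{8p^2+(8\beta-2)p-4\beta}\qquad\text{for }\beta_p\le\beta<\beta_{p-1}.
$$

| Smoothness of the density | Decisive moment | Minimax exponent |
|---|---|---|
| $\beta\ge1$ | $p=1$ | $\beta/(6+4\beta)$ |
| $3/7\le\beta<1$ | $p=2$ | $\beta/(7+3\beta)$ |
| $6/17\le\beta<3/7$ | $p=3$ | $9\beta/(66+20\beta)$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $\beta\le1/4$ | $p\to\infty$ | $\beta/8$ |

A smooth density can compensate for a rough path. Take $(\alpha,\beta)=(0.1,4)$, a regularity shared by fractional Brownian motions with Hurst index between $0.1$ and $1/9$ (see Geman and Horowitz (1980)). The decisive term is $\rho_{2,3}$, and the minimax exponent for $f_\sigma(x)$ is $12/163\approx0.074$. This exceeds the spot exponent $\bar\kappa_\sigma=1/24\approx0.042$.

### 4.3 Limits to adaptation

For $Z\in\{\sigma,\varphi\}$, the optimal rates on $\Theta_Z(1,1,L)$ and $\Theta_Z(1/4,2,L)$ are $n^{-1/10}$ and $n^{-2/17}$. The union of these classes is polynomially harder than either.

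**Theorem 3.** *Consider the Gaussian benchmark with $Z\in\{\sigma,\varphi\}$ and $L$ sufficiently large. There is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\theta\in\Theta_Z(1,1,L)\cup\Theta_Z(1/4,2,L)}\mathbb P\big(|\tilde f-f_Z(x)|\ge cn^{-1/12}\big)\ge\tfrac14 .
$$

Hence no data-driven tuning rule, cross-validation included, is rate optimal over the whole scale of classes.

## 5 Conclusion

For continuous prices with exogenous Hölder volatilities, we have found the minimax exponents for the occupation densities of the price volatility, the noise volatility and their ratio. Attaining them involves estimating local moments of volatility movements that cannot be tracked individually.

Several questions remain. When $\kappa_Z=\bar\kappa_Z$, we do not identify the subpolynomial factor in the risk. We do not treat leverage or jumps, and more structured volatility models may admit faster rates. Finally, (3.3) is designed to attain the rate, and we make no claim about its finite-sample performance.

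## 6 Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $\theta$, and whose values may vary. We write $\|\cdot\|_k$ for the $L^k$ norm.

### 6.1 Proof of Theorem 1

We begin with a single cell.

**Lemma 1.** *In (3.2), let $b\in[1/L,L]^2$ and let $w_i$ have half-width $h/k_i$, with $1\le k_i\le n/N$. Put $\nu_A=\prod_{i\in A}k_i^{3/2}$. Let $m_i=\int w_i\sigma^2-b^1$ if $\iota_i=1$, and $m_i=\mathbb E\Gamma_i(w_i)-b^2$ if $\iota_i=2$.*

*(a) $V_A$ depends only on the increments of $W$ and the retained noise terms in the interior of the cell, and $\|V_A\|_k\le C_k\nu_A$ for every $k$.*

*(b) $|\mathbb EV_A-\prod_{i\in A}m_i|\le C\nu_A/N$. If $\iota_i=2$, then $m_i=\int w_i\gamma^2-b^2+O(n^{-\alpha})$.*

*(c) Suppose that $1\in A$ and that the centers of the $w_i$ are random under $\mathbb P^*$. If the center of $w_1$ falls in each interval of length $h/k_1$ with probability at most $C/k_1$, then $\|\mathbb E^*V_A\|_2\le C\nu_Ak_1^{-1/2}$.*

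*Proof.* The first claim in (a) follows from the choice of $D_0$.

Each $\Gamma_i(w_i)$ has bounded moments. Given $W$, the product of returns in its definition has mean $\gamma_{t_{l,r}}^2$ plus a product of two disjoint increments of $X$. Hence

$$
\mathbb E\Gamma_i(w_i)=\int w_i\gamma^2+O(n^{-\alpha}),\qquad\big\|\mathbb E[\Gamma_i(w_i)\mid W]-\mathbb E\Gamma_i(w_i)\big\|_k\le C_k/n. \tag{6.1}
$$

The factors $\widetilde Y_l$ occur only when $N\asymp\sqrt n$. Let $k_B=\max_{i\in B}k_i$, with $k_\emptyset=1$, and let $E_B=\prod_{i\in B}(Nk_i)$. The function $e_B$ is bounded by $CE_B$, has Lipschitz constant at most $CNk_BE_B$, and is supported in an interval of length $C/(Nk_B)$. Summation by parts gives

$$
\widetilde Y_l(e_B)=\int e_B^{(l)}dX+\sum_r\big(e_B(t_{l,r-1})-e_B(t_{l,r})\big)\big(Y_{l,r}-X_{t_{l,r}}\big), \tag{6.2}
$$

where $e_B^{(l)}$ is a step approximation of $e_B$ with mesh $O(1/n)$. Put $a_B=E_B(k_B/N)^{1/2}$. The squared coefficients in the last sum add up to at most $CE_B^2Nk_B/n\le Ca_B^2$. By the Marcinkiewicz–Zygmund inequality, this noise part has $L^k$ norm at most $C_ka_B$. The Gaussian part satisfies

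$$
\Big\|\int e_B^{(l)}dX\Big\|_k\le C_k\frac{a_B}{k_B},\qquad\Big\|\int(e_B^{(l)}-e_B)dX\Big\|_k\le C_k\frac{Nk_B}{n}\frac{a_B}{k_B}\le C_k\frac{a_B}N. \tag{6.3}
$$

For each partition in (3.1), the powers of $N$ cancel and $\prod_la_{B_l}\le\nu_S$. Hölder's inequality now proves (a).

For (b), expand $V_A$ into products. Given $W$, the factors of each product are independent, because they use different noise terms. We may therefore replace them by their conditional means. By (6.1) and (6.3), at a cost of $C\nu_A/N$ we may then replace $\Gamma_i$ by its mean and $\widetilde Y_l(e_B)$ by $\int e_BdX$.

After this replacement, $U_S$ is exactly unbiased. To see this, let $k=|S|$ and $e^\lambda=(e_\emptyset^2+\sum_{i\in S}\lambda_iw_i)^{1/2}$ for $\lambda$ near zero. Gaussianity gives

$$
\mathbb E\Big(\int e^\lambda dX\Big)^{2k}=(2k-1)!!\,\Big(\int e_\emptyset^2\sigma^2+\sum_{i\in S}\lambda_i\int w_i\sigma^2\Big)^k .
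$$

Since $e_\emptyset=1$ on the supports of the $w_i$, the map $\lambda\mapsto e^\lambda$ is smooth into $L^2$. Its mixed derivative in $(\lambda_i)_{i\in B}$ at zero is $e_B$. Differentiate the identity once in each $\lambda_i$ at zero. The left side becomes the expectation of the sum in (3.1), and the right side becomes $k!(2k-1)!!\prod_{i\in S}\int w_i\sigma^2$. This proves (b).

For (c), treat each product in the expansion separately. If $w_1$ enters no factor $\widetilde Y_l$, the product has norm at most $C\nu_Ak_1^{-3/2}$. Otherwise, split the factor containing $w_1$ as in (6.2). By (6.3), its Gaussian part contributes at most $C\nu_A/k_1$.

Its noise part involves only noise terms at position $l$ within $Ch/k_1$ of the center of $w_1$. No other factor involves noise at position $l$. The products arising from two independent $\mathbb P^*$-draws are therefore orthogonal, unless the two centers are within $Ch/k_1$ of each other. This has probability at most $C/k_1$, so the average has second moment at most $C\nu_A^2/k_1$. *Q.E.D.*

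Call $\bigcup_{j\in I}\operatorname{supp}\Lambda_j$ the *span* of block $I$. Let $\eta_I$ equal $K_0^{-\alpha}$ plus the supremum of $\|\theta_t-b_I\|$ over the span, and put $\zeta_I=K_0^\alpha\eta_I\ge1$.

**Lemma 2.** *If $\max_iK_i\le n$ and $\mathsf v=u^{-p-1/2}\mathsf V(\mathbf K)$, then*

$$
\begin{aligned}
\mathbb E[S_I(\iota,\mathbf K)^2\mid b_I]&\le C\zeta_I^{2p}K_0\mathsf v^2,\\
\big|\mathbb E[S_I(\iota,\mathbf K)\mid b_I]-\mu_I(\iota,\mathbf K)\big|&\le C\zeta_I^p\big(\mathsf v+1_{\{Z\ne\sigma\}}n^{-\alpha}K_0^{-\alpha(p-1)}\big).
\end{aligned}
$$

*Proof.* Since $N/K_0\to\infty$, the pilot is independent of the cells used in $S_I$. We treat it as fixed and drop the subscript $I$. Relabel so that $K_1$ is the largest level, and set

$$
k_i=1\vee\frac{K_i}N,\qquad\nu=\prod_ik_i^{3/2},\qquad q_1=\frac{K_0}N,\qquad q_i=1\wedge\frac{K_i}N\quad(i\ge2).
$$

Then

$$
\mathsf v=\nu(k_1N)^{-1/2}\prod_{i\ge2}q_i^{1/2},\qquad\eta^2\le\zeta^2q_i,\qquad k_1\le4N,\qquad\eta\ge cN^{-1/2}. \tag{6.4}
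$$

The index $M_1$ is uniform on $I$. Conditioning also on $M$ when $i\ge2$, we see that

$$
\mathbb P^*(M_i=j\mid M_1,\ldots,M_{i-1})\le q_i\quad\text{for all }i,j. \tag{6.5}
$$

Let $\bar V_A=\mathbb E^*[V_A\mid M_1,\ldots,M_p]$. All indices with $K_i>N$ belong to the class containing $1$, so $S=\mathbb E^*\prod_A\bar V_A$. Put $\bar\nu_A=\nu_Ak_1^{-1/2}$ if $1\in A$, and $\bar\nu_A=\nu_A$ otherwise. Since $|m_i|\le C\eta\le C$, Lemma 1 and (6.4) give

$$
\|\bar V_A\|_2\le C\bar\nu_A,\qquad|\mathbb E\bar V_A|\le C(\eta+\nu_A/N)\le C\eta\bar\nu_A .
$$

As in Hoeffding (1948), write each $\bar V_A$ as its mean plus a centered variable, and expand. There are boundedly many choices for the offset, the partition $\mathcal P$, and the collection $\mathcal A\subset\mathcal P$ of classes whose factor is centered. Fix one choice. Its contribution to $S$ is $\sum_{\mathbf z}R_{\mathbf z}$, where $\mathbf z$ lists the cells occupied by the classes in $\mathcal A$. If $\pi(\mathbf z)$ is the $\mathbb P^*$-probability of this offset, partition and list, then

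$$
\|R_{\mathbf z}\|_2\le C\pi(\mathbf z)\,\nu k_1^{-1/2}\eta^{|\mathcal P\setminus\mathcal A|}.
$$

Distinct cells with the same offset are independent. Thus $R_{\mathbf z}$ and $R_{\mathbf z'}$ are orthogonal unless $\mathbf z'$ is a permutation of $\mathbf z$. Since $\sum_{\mathbf z}\pi(\mathbf z)\le1$,

$$
\Big\|\sum_{\mathbf z}R_{\mathbf z}\Big\|_2^2\le C\nu^2k_1^{-1}\eta^{2|\mathcal P\setminus\mathcal A|}\max_{\mathbf z}\pi(\mathbf z).
$$

Reveal $M_1,\ldots,M_p$ in order. Unless $i$ is the first element of a class outside $\mathcal A$, the cell of $M_i$ is prescribed by $\mathbf z$ and the earlier indices. By (6.5), this contributes a factor $Cq_i$ to $\pi(\mathbf z)$. Each remaining index is matched by a factor $\eta^2\le\zeta^2q_i$. Therefore

$$
\mathbb ES^2\le C\zeta^{2p}\nu^2k_1^{-1}\prod_iq_i=C\zeta^{2p}K_0\mathsf v^2 .
$$

For the bias, independence of the cells and Lemma 1(b) yield

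$$
\Big|\mathbb E\prod_AV_A-\prod_im_i\Big|\le C\nu N^{-1}\eta^{|\mathcal P|-1}.
$$

By (6.5), a given partition has probability at most $C\prod q_i$, where the product is over indices that are not first in their class. Averaging therefore bounds the error by

$$
C\nu N^{-1}\prod_{i\ge2}(\eta+q_i)\le C\zeta^p\mathsf v .
$$

Finally, $\mathbb E^*\prod_i\int w_i(\theta^{\iota_i}-b^{\iota_i})=\mu$ by construction. Replacing these integrals by the $m_i$ costs at most $Cn^{-\alpha}\eta^{p-1}$, and costs nothing if all labels equal one. *Q.E.D.*

**Lemma 3.** *Under the conditions of Theorem 1, for each $p\le P$,*

$$
\sum_{\mathbf K\in\mathcal R_p}\mathsf V(\mathbf K)+\sum_{\text{admissible }\mathbf K\notin\mathcal R_p}\mathsf B(\mathbf K)\le Cu^{-\beta}.
$$

*Proof.* We may order the levels decreasingly. Note that $uK_0^{-\alpha}\asymp n^{\kappa-\bar\kappa_Z}\to0$. For $p=1$ there is one admissible tuple, and $\mathsf V=u^{3/2}N^{-1/2}\le Cu^{-\beta}$ because $\rho_{1,1}=1/(2\beta+3)$. Let $p\ge2$.

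Consider first admissible tuples with $K_1>n$. If $Z=\gamma$, their values of $\mathsf B$ add up to at most $Cu^2n^{-2\alpha}\le Cu^{-2\beta}$. If $Z\ne\gamma$, they satisfy $\mathsf B<\mathsf V$. Indeed, $K_i^\alpha s(K_i)\ge1$ for all $i$, so $\mathsf V\le\mathsf B$ would imply $(K_1/N)^3\le K_1^{1/2}$, and hence $K_1\le N^{6/5}\le n$.

It remains to sum $\mathsf B\wedge\mathsf V$ over admissible tuples, restricted to $K_1\le N$ when $Z=\gamma$. If $K_1\le N$, put $m=1$ and $q=p$. Otherwise put $m=3$, and let $q\ge2$ be the number of levels above $N$. Let $\bar K$ be the geometric mean of $K_1,\ldots,K_q$, and let $R=\bar K/K_{(q)}$. Since $u\le CN^{\rho_{q,m}}$, (4.1) gives

$$
\mathsf B\le u^{-\beta}R^{-\alpha q}\prod_{i>q}\Big(\frac{K_i}{K_0}\Big)^{-\alpha},\qquad
\mathsf V\le Cu^{-\beta}R^{(mq-1)/2}\Big(\frac{\bar K}{K_1}\Big)^{1/2}\prod_{i>q}\Big(\frac{K_i}{K_0}\Big)^{1/2}.
$$

Use $\mathsf B\wedge\mathsf V\le\mathsf B^{1-\lambda}\mathsf V^\lambda$. The power of $R$ vanishes at $\lambda_0=2\alpha q/(2\alpha q+mq-1)\in(0,1)$. Indices $i>q$ occur only when $m=3$. In that case $\lambda_0<2\alpha/(2\alpha+1)$, so the power of $K_i/K_0$ is negative for $\lambda$ near $\lambda_0$. Take $\lambda$ slightly below $\lambda_0$ if $R\ge1$, and slightly above it otherwise. Then, for some $c>0$,

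$$
\mathsf B\wedge\mathsf V\le Cu^{-\beta}\Big\{(R\wedge R^{-1})\,\frac{\bar K}{K_1}\prod_{i>q}\frac{K_0}{K_i}\Big\}^c .
$$

For $i\le q$ we have $|\log(K_i/K_{(q)})|\le|\log R|+q\log(K_1/\bar K)$. The bound thus decays geometrically in every dyadic coordinate, and its sum is $O(u^{-\beta})$. *Q.E.D.*

*Proof of Theorem 1.* Before projection, $b_I$ is an average of $N/K_0\asymp K_0^{2\alpha}$ finitely dependent variables with bounded moments. By Lemma 1, their means are within $CK_0^{-\alpha}$ of $\theta_t$ on the span of $I$. Hence $\mathbb E\zeta_I^k\le C_k$ for all $k$.

Let $1_I$ be the indicator that either $|Z_t-x|\le2/u$ somewhere on the span of $I$, or $\eta_I>c/u$. For small $c$, if $1_I=0$ then $g$ vanishes near every segment joining $b_I$ to a value of $\theta$ on the span.

In the first alternative, $|Z_t-x|\le3/u$ on the whole span. As $f_Z\le L$ on $J$, at most $CK_0/u$ blocks have this property. The second alternative has probability at most $C_k(uK_0^{-\alpha})^k$ for every $k$. Consequently,

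$$
\frac1{K_0}\sum_I\mathbb E[1_I\zeta_I^k]\le\frac{C_k}u,\qquad|\partial_\iota g(b_I)|\le Cu^{p+1}1_I. \tag{6.6}
$$

We have $\|N^{-1}\sum_{j=0}^{N-1}\Lambda_j-1\|_1=O(1/N)$ on $[0,1]$. The occupation formula and the moment conditions on $H$ give

$$
\frac1{K_0}\sum_I\mathbb E^*g(\theta_T)=\int_0^1g(\theta_t)dt+O(u/N)=f_Z(x)+O(u^{-\beta}).
$$

Expand $g(\theta_T)$ around $b_I$ to order $P$. By (6.6) and condition (iii), the average remainder has $L^1$ norm at most $C(uK_0^{-\alpha})^{P+1}\le Cu^{-\beta}$.

Next, $\theta_T-b_I=\sum_Kd_K$, where $d_{K_0}=\theta_{[K_0]}-b_I$ and $d_K=\theta_{[K]}-\theta_{[K/2]}$ for $K>K_0$. Given $\mathcal T_K$, the time $T$ lies in an interval of length $O(1/K)$, so $\|d_K\|\le C\zeta_IK^{-\alpha}$. It follows that

$$
\mathbb E^*\prod_i(\theta_T^{\iota_i}-b_I^{\iota_i})=\sum_{\mathbf K}\mathbb E^*\prod_id_{K_i}^{\iota_i}=\sum_{\mathbf K}\nabla\mu_I(\iota,\mathbf K),
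$$

with absolute convergence. Terms with inadmissible $\mathbf K$ vanish by the martingale property. By (6.6), an admissible tuple omitted from (3.3) contributes an $L^1$ error of at most $C\mathsf B(\mathbf K)$.

For a retained tuple, the variables

$$
\partial_\iota g(b_I)\big(\nabla S_I-\mathbb E[\nabla S_I\mid b_I]\big)
$$

are centered, and are independent for blocks more than six positions apart. Halving levels changes $\mathsf v$ by a bounded factor. By Lemma 2 and (6.6), the average of these variables has variance at most $Cu^{2p+1}\mathsf v^2=C\mathsf V(\mathbf K)^2$. The conditional bias contributes at most

$$
C\mathsf V(\mathbf K)+C1_{\{Z\neq\sigma\}}\,un^{-\alpha}(uK_0^{-\alpha})^{p-1}.
$$

There is at most one retained tuple for $p=1$, and there are $O((\log n)^p)$ for $p\ge2$. The last terms therefore add up to $O(un^{-\alpha})$, which is $O(u^{-\beta})$ when $Z\ne\sigma$. Lemma 3 completes the proof. *Q.E.D.*

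### 6.2 Proof of Theorem 2

Let $d_{TV}$ denote total variation distance and $d_H^2=\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2$. Recall that $d_{TV}\le d_H$ and that $d_H^2$ is subadditive over product measures.

Consider vectors $\xi\in[-3,3]^{pd}$ whose coordinates form $d$ groups of size $p$. Call two priors on $\xi$ *matched* if the groups are independent under each prior and, within every group, the joint moments of degree less than $p$ agree.

**Lemma 4.** *Let $\xi\mapsto B_\xi$ be a linear map into symmetric matrices, with Frobenius norm $\|B_\xi\|_F\le\varsigma|\xi|$ and $\varsigma\sqrt{pd}\le1/30$. The mixtures of $\mathcal N(0,\mathrm{Id}+B_\xi)$ under two matched priors satisfy $d_H^2\le C_p\,d\,\varsigma^{2p}$.*

*Proof.* Let $\mathcal L_\xi$ be the density of $\mathcal N(0,\mathrm{Id}+B_\xi)$ relative to $\mathcal N(0,\mathrm{Id})$, and take all norms under the latter law. The Hermite expansion is

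$$
\mathcal L_\xi=\sum_{k\ge0}\frac{\mathcal I_{2k}(B_\xi^{\otimes k})}{2^kk!},
$$

where $\mathcal I_j$ is the multiple Wiener integral. This is checked by integrating both sides against $\exp(v^\top y-|v|^2/2)$. The isometry and hypercontractivity inequalities (Janson (1997)) give $\|\mathcal I_j(A)\|_4\le3^{j/2}\sqrt{j!}\,\|A\|_F$. Since $(2k)!\le(2^kk!)^2$, the mixture densities satisfy

$$
\|\bar{\mathcal L}_1-\bar{\mathcal L}_0\|_4\le\sum_k(3\varsigma)^k\big\|\mathbb E_1\xi^{\otimes k}-\mathbb E_0\xi^{\otimes k}\big\|_F .
$$

An entry of this tensor vanishes unless at least $p$ of its indices lie in one group. There are at most $2^kp^pd\,(pd)^{k-p}$ such entries, each bounded by $2\cdot3^k$. The sum is therefore at most

$$
C_p\sqrt d\,\varsigma^p\sum_{j\ge0}\big(9\sqrt2\,\varsigma\sqrt{pd}\big)^j\le C_p\sqrt d\,\varsigma^p .
$$

The eigenvalues $\lambda_j$ of $B_\xi$ satisfy $\sum\lambda_j^2\le1/100$. Hence

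$$
\|1/\mathcal L_\xi\|_2^2=\prod_j(1+\lambda_j)^{3/2}(1+3\lambda_j)^{-1/2}\le C,
$$

because the terms linear in $\lambda_j$ cancel in the logarithm. By Jensen's inequality, $\|1/\bar{\mathcal L}_0\|_2\le C$. Finally, $d_H^2\le\|\bar{\mathcal L}_1-\bar{\mathcal L}_0\|_4^2\,\|1/\bar{\mathcal L}_0\|_2$. *Q.E.D.*

We use two submodels of the Gaussian benchmark, indexed by a real path $\omega$ with $\sup_t|\omega_t-t|=o(1)$.

- In the *price experiment*, $\gamma=1$, $\sigma_t^2=\lambda(\omega_t)$, and we now put $N=\sqrt n$.
- In the *noise experiment*, $\sigma=1$, $\gamma_t^2=\lambda(\omega_t)$, and $N=n$.

Here $\lambda$ is affine, increasing, and positive on $[0,1]$. We use an experiment only when $Z$ depends on its varying coordinate, so that $Z_t=\Psi(\omega_t)$ for a smooth diffeomorphism $\Psi$. Choose $\lambda$ so that $\Psi^{-1}(J)$ lies in the interior of a compact interval $J'\subset(0,1)$, and put $y_0=\Psi^{-1}(x)$.

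Call $\omega$ *$(\alpha,\beta)$-regular* if its $\alpha$-Hölder constant is at most $4$ and $\|f_\omega\|_{C^\beta(\Psi^{-1}(J))}\le2$. By a change of variables, regular paths give elements of $\Theta_Z(\alpha,\beta,L_0)$ for a fixed $L_0$, and $f_Z(x)=f_\omega(y_0)/|\Psi'(y_0)|$.

Suppose two priors on regular paths give mixtures with $d_{TV}\le1/2$, and $f_\omega(y_0)$ is constant under each. Then, under one of the priors, any estimator errs by at least half the gap between the two constants with probability at least $1/4$. It suffices to construct such priors with a gap of order $u^{-\beta}$, where $u=n^\kappa$.

For an integer $K$, call the intervals $[r/K,(r+1)/K)$ *groups*, and divide each into $p$ equal *slots*. If $\psi$ is supported on $[0,1]$, then $\psi(pKt-j)$ is supported on the closure of slot $j$.

**Lemma 5.** *The following statements hold in either experiment, for measurable paths.*

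*(a) If two paths differ by at most $\Delta$, and only on an interval of length $l\ge1/N$, then $d_{TV}^2\le CNl\Delta^2$.*

*(b) Let $K\le n$ and $\omega_t=\omega_t^\circ+a\sum_j\xi_j\psi(pKt-j)$. Here $\omega^\circ$ is nonrandom, $\psi$ is bounded and supported on $[0,1]$ with $\int\psi=0$, and $j$ runs over the slots of $d$ groups. If $(a/s(K))^2(1\vee K/N)$ is below a sufficiently small constant, then matched priors give $d_{TV}^2\le Cd\,(a/s(K))^{2p}$.*

*Proof.* Additional observations can only increase $d_{TV}$. In the price experiment, reveal $X$ on a grid with spacings between $1/(2N)$ and $4/N$. Apart from the uninformative $Y_0$, the data are then equivalent to independent Gaussian vectors

$$
\Big(\sqrt N(X_{t''}-X_{t'}),\ (Y_i-X_{t'})_{t'<t_i\le t''}\Big),
$$

one for each grid interval $(t',t'']$. Each has $O(N)$ coordinates.

A linear combination with coefficients $(v_0,v)$ has standard deviation at least $|v|$, because of the noise. It also has standard deviation at least $c|v_0|-C|v|$, because $\|\sum v_i(X_{t_i}-X_{t'})\|_2\le C|v|$. The covariance matrix $\Sigma$ is thus bounded below by $c\,\mathrm{Id}$.

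Let $\mathsf D(t)$ be the integral over $[t',t]$ of a perturbation of $\sigma^2$. The entries of $\Sigma$ change by $\mathsf D(t_i\wedge t_j)$, $\sqrt N\mathsf D(t_i)$ and $N\mathsf D(t'')$. After standardization by $\Sigma^{-1/2}$, the change is a matrix $B$, linear in the perturbation, with

$$
\|B\|_F^2\le CN\sum_{t'<t_i\le t''}\mathsf D(t_i)^2+CN^2\mathsf D(t'')^2. \tag{6.7}
$$

For (a), this is at most $C\Delta^2$ on each of $O(Nl)$ intervals. Apply Lemma 4 with $p=d=1$ and sum. If $\Delta$ is not small, the claim is trivial.

For (b) with $K\le N$, form the grid by dividing each group into $\lceil N/K\rceil$ equal parts. By (6.7), Lemma 4 applies to each group with $\varsigma^2=Ca^2N/K$.

For (b) with $K>N$, form each grid interval from $\lceil K/N\rceil$ consecutive groups, joining any remainder to the last interval. Since $\int\psi=0$, we have $\mathsf D(t'')=0$, and $|\mathsf D|\le Ca|\xi_j|/K$ on slot $j$. A slot contains at most $Cn/K$ sampling times. By (6.7), Lemma 4 applies to each grid interval with $\varsigma^2=Ca^2(N/K)^3$.

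In both cases $\varsigma=Ca/s(K)$, and summing the squared Hellinger distances proves (b).

In the noise experiment, reveal all of $X$. The informative data are then independent $\mathcal N(0,\gamma_{t_i}^2)$ variables, and $\|B\|_F^2$ is at most $C$ times the sum of the squared perturbations at the sampling times. The arguments for (a) and for $K\le N$ apply unchanged. *Q.E.D.*

We next construct the paths. Let $\psi$ be continuous and piecewise linear on $[0,1]$, with nonzero slopes and $\psi(0)=\psi(1)=0$. Let $\Xi_0,\ldots,\Xi_{p-1}$ be smooth functions with $1\le|\Xi_k|\le3$, each constant outside $[-1,1]$. Assign the types $0,\ldots,p-1$ to the slots of each group, in any order. If slot $j$ lies in group $r$ and has type $k$, define on this slot

$$
\omega_t=t+a\,\Xi_k\big(u(r/K-y_0)\big)\,\psi(pKt-j). \tag{6.8}
$$

Assume that $u\to\infty$, $\epsilon\equiv ua\to0$ and $aK\to\infty$. The maps $\Phi_{k,v}(t)=t+a\,\Xi_k(u(t-y_0))\psi(v)$ are then increasing diffeomorphisms with derivative $1+O(\epsilon)$. Put

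$$
F(y)\equiv\frac1p\sum_k\int_0^1\Phi_{k,v}^{-1}(y)\,dv,\qquad \mathsf m_l(z)\equiv\frac1p\sum_k\Xi_k(z)^l\int_0^1\psi^l .
$$

**Lemma 6.** *(a) Uniformly on $J'$ and over the orderings of the types, $F_\omega=F+O(1/K)$, and $f_\omega=1+o(1)$ almost everywhere.*

*(b) With $z=u(y-y_0)$,*

$$
F'(y)=1+\sum_{l=1}^p\frac{(-\epsilon)^l}{l!}\mathsf m_l^{(l)}(z)+\epsilon^{p+1}R_\epsilon(z),
$$

*where $R_\epsilon$ is supported in $[-2,2]$ and is bounded in every $C^k$, uniformly in small $\epsilon$.*

*Proof.* At relative position $v$ in the slot of type $k$ in group $r$, the path equals $\Phi_{k,v}(r/K)+O(1/K)$. For $y\in J'$, the number of groups for which this value is at most $y$ is $K\Phi_{k,v}^{-1}(y)+O(1)$. Dividing by $K$ and averaging over $(k,v)$ proves the first claim.

The path is piecewise linear with nonzero slopes, so $F_\omega$ is absolutely continuous. Fix a type $k$ and a linear piece of $\psi$ with length $l$ and slope $\psi'$. Only groups within $O(a)$ of $y$ can reach the level $y$, and their coefficients equal $\Xi_k(z)+O(\epsilon)$. The piece therefore crosses $y$ in

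$$
aK|\Xi_k(z)\psi'|\,l+O(aK\epsilon+1)
$$

groups. Each crossing contributes $(paK|\Xi_k(z)\psi'|)^{-1}(1+o(1))$ to $f_\omega(y)$. The total is $l/p+o(1)$, and summing over pieces and types proves (a).

In the variable $z$, the function $F'$ is the average over $(k,v)$ of the density of the image of Lebesgue measure under $z\mapsto z+\epsilon\,\Xi_k(z)\psi(v)$. By the inverse function theorem, this density is smooth in $(\epsilon,z)$, uniformly in $v$. It equals one for $|z|\ge2$. To identify its Taylor coefficients in $\epsilon$, expand $\int\phi(z+\epsilon\,\Xi_k(z)\psi(v))dz$ for a test function $\phi$ and integrate by parts. This gives (b). *Q.E.D.*

Define $\Pi_\omega=F^{-1}\circ F_\omega$ on $J'$, and extend it continuously with slope one outside $J'$. By Lemma 6, for large $n$ the map $\Pi_\omega$ is increasing, has Lipschitz constant at most $2$, and is within $C/K$ of the identity. The *corrected path* $\omega^*\equiv\Pi_\omega\circ\omega$ thus satisfies

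$$
\sup_t|\omega_t^*-\omega_t|\le C/K,\qquad f_{\omega^*}=F'\ \text{ on }\Psi^{-1}(J). \tag{6.9}
$$

The function $\omega_t-t$ is $O(a)$ and has Lipschitz constant $O(aK)$. Hence $\omega^*$ has $\alpha$-Hölder constant at most $4$ when $aK^\alpha$ is sufficiently small.

*Proof of Theorem 2.* A bound for one $\kappa$ implies the bound for every larger $\kappa$. For the value of $p$ under consideration, let $q$ be a smooth function supported in $(-1,1)$, with $|q|\le1/2$ and $q^{(p)}(0)\neq0$. Let $\delta>0$ be a small constant. In Cases 1 and 2, use the price experiment if $Z\in\{\sigma,\varphi\}$ and the noise experiment if $Z=\gamma$.

*Case 1: $p=1$ and $u=N^{1/(2\beta+3)}$.* Compare the identity path with the inverse of

$$
y\mapsto y+\delta u^{-1-\beta}q(u(y-y_0)).
$$

Both are regular, and their occupation densities at $y_0$ differ by $\delta u^{-\beta}|q'(0)|$. Lemma 5(a) gives $d_{TV}^2\le C\delta^2Nu^{-3-2\beta}=C\delta^2$.

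*Case 2: $p\ge2$.* Let $u=N^\rho$, where $\rho=\rho_{p,1}\wedge\rho_{p,3}$ in the price experiment and $\rho=\rho_{p,1}$ in the noise experiment. By Case 1 we may assume $\rho\le\rho_{1,1}$. In the noise experiment, by Case 3 below, we may also assume $\rho\le\alpha/(1+\beta)$.

Set $K=\lceil K_{(p)}\rceil$ and $a=\delta K^{-\alpha}$. In the noise experiment, $K\le n$. In both experiments, (4.1) gives

$$
\epsilon^p\asymp\delta^pu^{-\beta},\qquad\frac Ku\Big(\frac a{s(K)}\Big)^{2p}\asymp\delta^{2p}. \tag{6.10}
$$

In the price experiment this implies $s(K)^{2p}\le CK$, so $K\le CN^{6/5}\le n$. We claim that

$$
K/u\ge cu^{2\beta},\qquad N/(K^2u)\to0. \tag{6.11}
$$

If $K>N$, both claims follow from $N\ge u^{2\beta+3}$. If $K\le N$, (6.10) gives $N\asymp u^{3+2\beta/p}(K/u)^{1-1/p}$. Together with $N\ge u^{2\beta+3}$, this proves the first claim. It then also gives $N/(K^2u)\le Cu/K\to0$. In particular, $aK=\epsilon K/u\to\infty$, and the smallness condition in Lemma 5(b) holds.

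Let $\psi$ consist of a triangle of height $2$ on $[0,1/3]$ and a triangle of height $-1$ on $[1/3,1]$. Then $\int\psi=0$ and $\int\psi^p>0$. Under hypothesis $e\in\{0,1\}$, take

$$
\Xi_k(z)=2+\cos\Big(\frac{2\pi k+\arccos(e\,q(z))}{p}\Big). \tag{6.12}
$$

In each group with $|r/K-y_0|\le1/u$, arrange the types cyclically from an independent, uniformly chosen start. Elsewhere use the natural order.

Averaging a trigonometric polynomial of degree less than $p$ over $p$ equally spaced angles leaves only its constant term. The two priors on the slot coefficients are therefore matched, and $\mathsf m_l$ is constant for $l<p$. Since the top harmonic of $(2+\cos t)^p$ is $2^{1-p}\cos pt$,

$$
\mathsf m_p(z)=\text{constant}+2^{1-p}e\,q(z)\int\psi^p .
$$

By Lemma 6(b), (6.9) and (6.10), the corrected paths are regular for small $\delta$. Their occupation density at $y_0$ equals one under hypothesis $0$. Under hypothesis $1$ it is nonrandom, and differs from one by an amount of order $\delta^pu^{-\beta}$.

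It remains to compare the laws of the data. Changing the hypothesis or the random orderings changes $F_\omega$ and $F$ only on $\{|y-y_0|\le2/u\}$. Hence, on $\{|t-y_0|>4/u\}$, the correction $\omega_t^*-\omega_t$ is a nonrandom function $\mathsf r_t$ common to both hypotheses. Set $\mathsf r_t=0$ elsewhere.

The paths $\omega+\mathsf r$ have the form in Lemma 5(b), with $d\le CK/u$. By (6.10), their mixtures satisfy $d_{TV}^2\le C\delta^{2p}$. Moreover, $\omega^*$ and $\omega+\mathsf r$ differ by at most $C/K$, and only on an interval of length $8/u$. By Lemma 5(a) and (6.11), replacing one by the other changes each mixture by $o(1)$ in total variation. This settles Case 2.

*Case 3: $Z\in\{\gamma,\varphi\}$ and $u=n^{\alpha/(1+\beta)}$.* If $\alpha=1$, Case 1 already gives a stronger bound. Otherwise, use the noise experiment with $p=1$, $K=n$, $a=\delta n^{-\alpha}$, a positive triangle $\psi$, and (6.12). Then $\epsilon=\delta u^{-\beta}$ and $aK\to\infty$.

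As in Case 2, the corrected paths are regular, and their densities at $y_0$ differ by an amount of order $\delta u^{-\beta}$. Since $\omega_{i/n}=i/n$ under both hypotheses, the two paths $\omega+\mathsf r$ give the same law for the data. By Lemma 5(a), passing to $\omega^*$ costs $d_{TV}^2\le C/(nu)\to0$. *Q.E.D.*

*Proof of Corollary 1.* For the first assertion, let $\kappa$ approach $\kappa_Z$ in Theorems 1 and 2. The set $\mathcal E_Z$ has no accumulation point below $\bar\kappa_Z$. Thus, if $\kappa_Z<\bar\kappa_Z$, the infimum is attained and both theorems apply with $\kappa=\kappa_Z$. Finally,

$$
\frac{\alpha}{\rho_{p,1}}=2\alpha+1+\frac{\beta(2\alpha+1)+\alpha-1}{p}-\frac{\beta}{p^2},
$$

which exceeds $2\alpha+1$ for large $p$ when $\beta>(1-\alpha)/(1+2\alpha)$. *Q.E.D.*

### 6.3 Proof of Theorem 3

Use the price experiment and (6.8), with $p=2$, with $\psi$ and $q$ as in Case 2, and with

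$$
K=\lfloor N\rfloor,\qquad a=\delta N^{-1/4},\qquad u=N^{1/6},\qquad\Xi_0=-\Xi_1=\sqrt{2+q}.
$$

Order the two types uniformly at random, independently in every group. Here $\epsilon^2=\delta^2/u$, $\mathsf m_1=0$ and $\mathsf m_2''(0)\ne0$. Also, $F(y)=y$ for $|y-y_0|\ge2/u$. Lemma 6(b) gives

$$
F(y)-y=O(\epsilon^2/u),\qquad F'-1=O(\epsilon^2),\qquad F''=O(\delta^2).
$$

Under hypothesis $0$, take the nonrandom path $t\mapsto F(t)$. It is $(1,1)$-regular for small $\delta$, and its occupation density at $y_0$ is

$$
(F^{-1})'(y_0)=1-\tfrac12\epsilon^2\mathsf m_2''(0)+o(\epsilon^2).
$$

Under hypothesis $1$, take the random path $F\circ\omega^*$. By (6.9), which also holds on a neighborhood of $\Psi^{-1}(J)$, its occupation density on $\Psi^{-1}(J)$ is exactly one. It is $(1/4,2)$-regular for small $\delta$. The gap between the two densities at $y_0$ is of order $\epsilon^2=\delta^2n^{-1/12}$.

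To compare the laws, write

$$
F(\omega_t^*)=F(t)+(\omega_t-t)+O(1/K)+O(a\epsilon^2)\,1_{\{|t-y_0|\le3/u\}}.
$$

By Lemma 5(a), removing the two error terms costs at most $CN/K^2=o(1)$ and $CNa^2\epsilon^4/u=C\delta^6$ in squared total variation. The slot coefficients of $\omega_t-t$ have mean zero, so their prior is matched with the point mass at zero. By Lemma 5(b), removing this term costs at most $CKa^4\le C\delta^4$.

Thus $d_{TV}\le1/2$ for small $\delta$ and large $n$, and the testing argument of Section 6.2 gives the result. *Q.E.D.*

## References

BIRGÉ, L., AND P. MASSART (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, 23(1), 11–29.

CAI, T. T., AND M. G. LOW (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39(2), 1012–1041.

CHEN, D., J. LI, T. XIE, AND C. YAN (2026): "Glivenko–Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets," arXiv:2609.07301.

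CHRISTENSEN, K., M. THYRSGAARD, AND B. VELIYEV (2019): "The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing," *Journal of Econometrics*, 212(2), 556–583.

GATHERAL, J., T. JAISSON, AND M. ROSENBAUM (2018): "Volatility is rough," *Quantitative Finance*, 18(6), 933–949.

GEMAN, D., AND J. HOROWITZ (1980): "Occupation densities," *Annals of Probability*, 8(1), 1–67.

GLOTER, A., AND J. JACOD (2001): "Diffusions with measurement errors. I. Local asymptotic normality," *ESAIM: Probability and Statistics*, 5, 225–242.

HOEFFDING, W. (1948): "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 19(3), 293–325.

JACOD, J., Y. LI, P. A. MYKLAND, M. PODOLSKIJ, AND M. VETTER (2009): "Microstructure noise in the continuous case: The pre-averaging approach," *Stochastic Processes and Their Applications*, 119(7), 2249–2276.

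JACOD, J., AND M. ROSENBAUM (2013): "Quarticity and other functionals of volatility: Efficient estimation," *Annals of Statistics*, 41(3), 1462–1484.

JANSON, S. (1997): *Gaussian Hilbert Spaces*. Cambridge University Press.

KERKYACHARIAN, G., AND D. PICARD (1996): "Estimating nonquadratic functionals of a density using Haar wavelets," *Annals of Statistics*, 24(2), 485–507.

LEPSKI, O., A. NEMIROVSKI, AND V. SPOKOINY (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113(2), 221–253.

LI, J., V. TODOROV, AND G. TAUCHEN (2013): "Volatility occupation times," *Annals of Statistics*, 41(4), 1865–1891.

MUNK, A., AND J. SCHMIDT-HIEBER (2010): "Lower bounds for volatility estimation in microstructure noise models," arXiv:1002.3045.

ROBINS, J. M., L. LI, R. MUKHERJEE, E. TCHETGEN TCHETGEN, AND A. VAN DER VAART (2017): "Minimax estimation of a functional on a structured high-dimensional model," *Annals of Statistics*, 45(5), 1951–1987.

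ZHANG, C., J. LI, AND T. BOLLERSLEV (2022): "Occupation density estimation for noisy high-frequency data," *Journal of Econometrics*, 227(1), 189–211.
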